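# A Short Proof that Monomials Have Subset Teaching Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset teaching model of Zilles, Lange, Holte, and Zinkevich (2011), a teacher and a learner repeatedly shorten teaching sets, each relying on the cooperation of the other. The principal result on this model says that the monomials over $m\ge 2$ variables have subset teaching dimension 2, although their classic teaching dimension is $2^m$.

We give a short, self-contained proof of this theorem. It needs neither a classification of the minimal teaching sets nor any information about where their negative examples lie, except for the empty concept. The upper bound uses two elementary properties of monomials, and the lower bound is a count. The same proof applies to other classes, such as axis-parallel boxes in a grid.

**Keywords:** Teaching dimension, Subset teaching, Monomials, Spanning sets

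## 1. Introduction

A learner who trusts its teacher can draw conclusions from the choice of examples as well as from their labels. Suppose the target is a monomial over three variables and the teacher presents
$$(100,+),\ (101,+).$$
Four monomials fit these data, but $v_1\wedge\overline{v_2}$ is the natural guess, because only the third bit was varied.

Zilles et al. (2011) formalized such reasoning. Their model starts with the minimal teaching sets of all concepts. At each stage, these are replaced by their smallest subsets that still reveal the intended concept. The largest sample size that remains in the end is the *subset teaching dimension* (STD). Their Theorem 19 states that the class of monomials over $m\ge2$ variables has STD equal to 2.

The original proof follows four types of monomials through three stages, in twelve separate facts. It starts from a description of minimal teaching sets taken from earlier work, and it tells samples apart by the Hamming distances between their examples.

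Most of this can be avoided by using the fact that samples of different concepts are never nested. Once the competitors of a concept have samples of size at most two, none of those samples can contain two examples from a sample of that concept. So only the concepts with at least two elements need an explicit argument. The bound then passes to the singletons, and from there to the empty concept.

The complete proof consists of Lemma 2 and Section 4. Section 5 contains supplements on which the proof does not depend.

## 2. Related work

Teaching sets are due to Shinohara and Miyano (1991) and Goldman and Kearns (1995). The latter already teach a monomial with two positive examples that differ in all irrelevant variables, accompanied by one negative example per literal. Balbach (2008) introduced an iteration based on sample sizes, which needs $m+2$ examples for monomials. The subset model and the theorem considered here first appeared in Zilles et al. (2008). We know of no proof other than the one in that paper and its journal version.

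The ingredients of our argument are familiar. Spanning sets were used by Helmbold et al. (1990) for intersection-closed classes. They give upper bounds for recursive teaching (Doliwa et al., 2014) and for preference-based teaching (Gao et al., 2017). That subset teaching sets are not nested is the *antichain property* discussed by Mansouri et al. (2022). Counting the available samples is a standard source of lower bounds, see, e.g., Kirkpatrick et al. (2019). Finally, the order in which we treat the concepts can be seen in the computation of Zilles et al. (2011, Table 5) for the class of all sets with at most two elements. Our contribution is to combine these ideas so that the case analysis for monomials becomes unnecessary.

The known bounds for other models do not imply the theorem. The STD can be arbitrarily large when the recursive teaching dimension (RTD) is 2 (Zilles et al., 2011, Theorem 36). The variant $STD_{\min}$ of Mansouri et al. (2022) is at most the RTD, but it allows a favourable sequence of reductions to be chosen. In the original model, which is the one treated here, all smallest samples of all concepts compete at every stage.

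## 3. The subset teaching dimension

Let $X$ be a finite instance space and $C$ a class of subsets of $X$, called concepts. A *sample* is a set $S\subseteq X\times\{+,-\}$ of labeled examples. A concept is *consistent* with $S$ if it contains all the positively labeled instances of $S$ and none of the negatively labeled ones. If $c$ is the only concept in $C$ consistent with $S$, then $S$ is a *teaching set* for $c$. A teaching set for $c$ of least cardinality is called *minimal*, and its cardinality is $TD(c,C)$. The maximum of these numbers over $c\in C$ is $TD(C)$.

The following is Definition 16 of Zilles et al. (2011), put into words.

**Definition 1** *The $k$-samples for a concept $c\in C$ are defined recursively.*

- *The $0$-samples for $c$ are its minimal teaching sets.*
- *A sample* identifies *$c$ at stage $k$ if it is contained in some $k$-sample for $c$ and in no $k$-sample for any other concept.*
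- *The $(k+1)$-samples for $c$ are the samples of least cardinality that identify $c$ at stage $k$.*

*The common size of the $k$-samples for $c$ is $STD^k(c,C)$. Once the families of $k$-samples stop changing, their members are called minimal subset teaching sets, and this size is denoted by $STD(c,C)$. Finally, $STD(C)=\max_{c\in C}STD(c,C)$.*

We need one general fact, the antichain property.

**Lemma 2** *Every $k$-sample for $c$ is consistent with $c$ and identifies $c$ at stage $k$.*

*Proof.* By induction, a $k$-sample $S$ for $c$ is a subset of a teaching set for $c$, which gives consistency. Suppose $S\subseteq T$, where $T$ is a $k$-sample for $c'$. If $k=0$, then $c'$ is consistent with the teaching set $S$, so $c'=c$. If $k>0$, then $T$, and hence $S$, lies in a $(k-1)$-sample for $c'$. Since $S$ identifies $c$ at stage $k-1$, again $c'=c$. □

Thus every $k$-sample is a candidate for being a $(k+1)$-sample, and the sizes never increase. When the sizes have become constant, the families can only grow, so they eventually stop changing. In particular,
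$$STD(c,C)\le STD^{k+1}(c,C)\le STD^k(c,C)\quad\text{for all }k. \tag{1}$$

## 4. Teaching monomials

A monomial is a conjunction of literals over $v_1,\dots,v_m$. We identify it with its set of satisfying assignments in $X=\{0,1\}^m$. This gives $3^m$ nonempty concepts, together with the concept $\emptyset$ of a contradictory monomial. The class has the following two properties.

**(A)** Every subset of $X$ with at most one element is a concept.

**(B)** Every concept $c$ with $|c|\ge2$ has a *spanning pair*, i.e., two distinct elements $a,b\in c$ such that every concept containing $a$ and $b$ contains $c$.

Property (A) is clear. For (B), let $a$ and $b$ be the satisfying assignments that set all variables absent from the monomial to 0 and to 1, respectively. Any literal true on both is a literal of that monomial.

**Theorem 3 (Zilles et al. (2011))** *If $C$ is the class of all monomials over $m\ge2$ variables, then $STD(C)=2$.*

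*Proof.* By (1), Steps 1 to 3 below give $STD(C)\le2$.

*Step 1. If $|c|\ge2$, then $STD^1(c,C)\le2$.*

Let $D=\{(a,+),(b,+)\}$, where $a,b$ is a spanning pair of $c$. We show that $D$ identifies $c$ at stage 0.

Let $S$ be any minimal teaching set for $c$. It has at least two positive examples, since otherwise, by (A), its positive instances would form a second concept consistent with $S$. Replace the positive examples of $S$ by $D$. The result is again a teaching set for $c$, because any concept consistent with it contains $c$ and is therefore consistent with $S$. By minimality, *$S$ has exactly two positive examples*, and the new teaching set is minimal too. So $D$ lies in a 0-sample for $c$.

Now suppose $D\subseteq T$, where $T$ is a 0-sample for $c'$. Then $c\subseteq c'$. By the statement in italics, applied to $c'$, the only positive examples of $T$ are those in $D$. The negative instances of $T$ lie outside $c'$, hence outside $c$. Thus $c$ is consistent with $T$, and $c=c'$.

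*Step 2. If $c=\{a\}$, then $STD^2(c,C)\le2$.*

A teaching set for $\emptyset$ must exclude every singleton, so it equals $X\times\{-\}$. A 1-sample $S$ for $c$ is not contained in this set, and therefore contains $(a,+)$.

By (1) we may assume $|S|>2$. Choose a two-element subset $D\subseteq S$ containing $(a,+)$. Suppose $D$ lies in a 1-sample $T$ for some $c'\ne c$. Then $a\in c'$, so $|c'|\ge2$, and $|T|\le2$ by Step 1. Hence $T=D\subseteq S$, contrary to Lemma 2. So $D$ identifies $c$ at stage 1.

*Step 3. $STD^3(\emptyset,C)\le2$.*

Let $S$ be a 2-sample for $\emptyset$. Again we may assume $|S|>2$. Choose any two-element subset $D\subseteq S$. If $D$ lies in a 2-sample $T$ for another concept, then $|T|\le2$ by Steps 1 and 2. Hence $T=D\subseteq S$, contrary to Lemma 2. So $D$ identifies $\emptyset$ at stage 2.

*Step 4. $STD(C)\ge2$.*

By Lemma 2, no two concepts share a minimal subset teaching set. There are $3^m+1$ concepts and only $2\cdot2^m+1$ samples of size at most one. Since $3^m>2\cdot 2^m$ for $m\ge2$, some concept needs two examples. □

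## 5. Further consequences

### 5.1 Other classes and recursive teaching

The proof of Theorem 3 uses only (A), (B), and the number of concepts. These also settle the second model of Zilles et al. (2011). In that model one repeatedly removes all concepts whose teaching dimension in the remaining class is least. The largest of these least values is $RTD(C)$. The upper bound on it below is the usual spanning set argument.

**Corollary 4** *Let $C$ be a class over a finite set $X$ that satisfies (A) and (B).*

1. *$TD(C)=|X|$, whereas $STD(C)\le2$ and $RTD(C)\le2$.*
2. *If $|C|>2|X|+1$, then $STD(C)=RTD(C)=2$.*

*Proof.* Assertion 1. The only teaching set for $\emptyset$ is $X\times\{-\}$, so $TD(C)=|X|$. Steps 1 to 3 give $STD(C)\le2$. In any nonempty subclass, take a concept $c$ that is maximal under inclusion. Label its spanning pair positively, or all its elements if $|c|\le1$. This is a teaching set for $c$ in the subclass, so $RTD(C)\le2$.

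Assertion 2. For the STD this is Step 4. For the RTD, assign to each concept a minimal teaching set in the class from which it is removed. If $c$ is removed no later than $c'\neq c$, then $c'$ is inconsistent with the sample assigned to $c$. So the assigned samples are distinct, and the same count applies. □

For monomials this gives $TD(C)=2^m$ and $RTD(C)=2$, the latter being Theorem 33 of Zilles et al. (2011).

For another example, take the axis-parallel boxes, including the empty one, in $X=\prod_{i=1}^m\{1,\dots,n_i\}$, where $m\ge2$ and all $n_i\ge2$. Opposite corners span a box, and there are $|X|\prod_i\frac{n_i+1}{2}>2|X|$ nonempty boxes. So the STD and the RTD both equal 2.

### 5.2 The samples chosen by the teacher

The original proof also asserts that two iterations suffice and that each individual monomial needs exactly two examples. These assertions are not part of the theorem, but they can be recovered as follows.

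Call a positively labeled spanning pair of $c$ a *basic sample* for $c$. Call two negative examples whose instances differ in exactly one bit a basic sample for $\emptyset$.

**Proposition 5** *Let $C$ be the class of all monomials over $m\ge2$ variables. Then $STD^k(c,C)=2$ for all $c\in C$ and all $k\ge2$. Moreover, every basic sample is a minimal subset teaching set for its concept.*

*Proof.* Suppose $x$ and $y$ differ in one bit and both occur negatively in a minimal teaching set for some $c\ne\emptyset$. That set also contains a positive example $(a,+)$. Say $x$ is the one that agrees with $a$ in that bit. Every monomial true on $a$ and $y$ is then true on $x$. So $(y,-)$ can be deleted, contrary to minimality. Together with Step 1, this shows that every basic sample identifies its concept at stage 0. With Step 2, we get $STD^2(c,C)\le2$ for all $c$.

Assume inductively that every basic sample identifies its concept at stage $k$. We claim that no sample of size at most one identifies a concept at that stage.

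- The empty sample lies in all $k$-samples.
- An example $(x,+)$ lies in the basic samples of the $m\ge2$ concepts $\{x,y\}$ with $y$ differing from $x$ in one bit. It therefore lies in $k$-samples for all of them.
- By the preceding two items and Lemma 2, a $k$-sample for a singleton contains a negative example. Flipping a fixed set of bits is a symmetry of $C$, so every example $(x,-)$ lies in a $k$-sample for some singleton. It also lies in a basic sample for $\emptyset$, and hence in a $k$-sample for $\emptyset$.

This proves the claim. Hence $STD^{k+1}(c,C)\ge2$ for all $c$, and the basic samples are $(k+1)$-samples. By Lemma 2 they identify their concepts at stage $k+1$, which completes the induction. □

The restriction to one differing bit matters. Fact 4(a) in the original proof claims that any two negative examples at Hamming distance other than 2 form a 1-sample for $\emptyset$. However, for $m=3$,
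$$\{(110,+),\ (111,+),\ (010,-),\ (101,-)\}$$
is a minimal teaching set for $v_1\wedge v_2$. Two positive examples are necessary by Step 1, and excluding $v_1$ and $v_2$ takes two different negative examples. The negative instances in this set are at distance 3, so they do not identify $\emptyset$ at stage 0. The theorem itself is unaffected.

## 6. Conclusions

Monomials have subset teaching dimension 2 because a spanning pair identifies each concept with at least two elements, and the antichain property carries the bound to the remaining concepts. Counting shows that one example cannot suffice. The upper bound holds for every class with properties (A) and (B).

Property (B) alone is not enough. The class of all one- and two-element subsets of $X$ satisfies it, yet has STD equal to $|X|-1$ when $|X|\ge4$ (Zilles et al., 2011, proof of Theorem 18). That class lacks the empty concept, whose large teaching set is what forces each singleton to keep its positive example in Step 2.
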